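\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{tw}{Theorem}[section]
\newtheorem{co}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inv}{\mathcal{I}}

\title{A short proof of the strong law for the number of\\
near-maximum claims in a stationary sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let claim sizes form a strictly stationary sequence and let $k_n/n\to1$.
Consider the proportion of the first $n$ claims that lie in the open interval
of length $a$ just below the $k_n$th order statistic. Dembi\'nska and
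Buraczy\'nska (2019) found its almost sure limit under two assumptions: with
probability one a claim equals neither $\gamma$ nor $\gamma-a$, where $\gamma$
is the conditional right endpoint of the support given the invariant
sigma-field. We derive their theorem from Birkhoff's ergodic theorem in about a
page, using no earlier result on order statistics. A few more lines show that
the proportion converges almost surely even when the two assumptions fail, and
that they are necessary and sufficient for the limit to have the form found by
those authors.
\end{abstract}

\section{Introduction}
\label{sec1}

The largest claims in a portfolio, and the claims of nearly the same size, are
a standard object of risk theory; see Embrechts et al.\ (1997) for background.
Pakes and Steutel (1997) counted the observations near the maximum of an
independent sample. Li and Pakes (2001) brought this count into an insurance
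model with a random number of claims, and Hashorva (2003) allowed the claims to
be dependent. Related proportions, in regions determined by more general order
statistics, were studied by Dembi\'nska (2012, 2017).

The model is as follows. The claim sizes are real random variables (rv's)
$X_1,X_2,\ldots$, and $X_{1:n}\le\dots\le X_{n:n}$ are the first $n$ of them
arranged in order. Fix $a>0$ and integers $k_n$ such that
\begin{equation}
\label{warK}
1\le k_n\le n \quad\text{and}\quad k_n/n\to1 .
\end{equation}
We are interested in
\[
K(k_n,n,a)=\sum_{i=1}^n I(X_{k_n:n}-a<X_i<X_{k_n:n}),
\]
which for $k_n=n$ is the number of near-maximum claims. The main theorem of
Dembi\'nska and Buraczy\'nska (2019, Theorem~3.3) gives the almost sure limit
of $K(k_n,n,a)/n$ for a strictly stationary, not necessarily ergodic, sequence
of claims, provided that two boundary values are taken with probability zero.
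It is restated below, with the same assumptions and conclusion, as
Theorem~\ref{main}.

The original proof has three stages. It starts from the almost sure convergence
of $X_{k_n:n}$, imported from Buraczy\'nska and Dembi\'nska (2018). It then
proves the result on the sequence space, for two different invariant
sigma-fields. Finally, it carries the assumptions, the convergence and the form
of the limit back to the given probability space, each by a separate argument.

Our aim is a proof in one stage. We state the ergodic theorem once, on the
given probability space, for intervals with invariant random endpoints. Each
limit then appears as the required conditional probability, and nothing has to
be transferred or identified afterwards. One cutoff $c_m$ below the conditional
right endpoint $\gamma$ does the rest. It locates the order statistic, it
bounds the counting window from inside and from outside, and it treats finite
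and infinite $\gamma$ together. We need no cutoff above $\gamma$, no regular
conditional distributions and no Glivenko--Cantelli theorem such as that of
Tucker (1959).

The ingredients have clear precedents. Squeezing the window between invariant
intervals is the idea of Theorem~3.1 in Dembi\'nska and Buraczy\'nska (2019).
Locating $X_{k_n:n}$ through the minimality of $\gamma$ and a count of
exceedances comes from the proof of Theorem~4.1 in Buraczy\'nska and
Dembi\'nska (2018); we give this argument in full. Writing invariant rv's as
invariant functions of the path is standard, and a similar device is used for
central order statistics by Augustynowicz (2019, Lemmas~3.4 and~3.5). What we
add is the reduction to a single short argument, together with a by-product:
the limit for an arbitrary strictly stationary sequence, with no boundary
assumptions (Theorem~\ref{general}). We have not seen this limit elsewhere in
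that generality, and we claim no novelty for it in the independent case.

Section~\ref{sec2} contains the definitions and the form of the ergodic theorem
that we use. Section~\ref{sec3} proves the main theorem and then removes its
boundary assumptions. Section~\ref{sec4} passes to a random number of claims,
and Section~\ref{sec5} gives two examples. The complete proof of the main
theorem consists of Lemma~\ref{freq} and the proof of Theorem~\ref{main}.

As for notation, $\X=(X_n,n\ge1)$ is always a strictly stationary sequence on
$(\Omega,\mathcal F,\Prob)$, $I(\cdot)$ is an indicator, and a.s.\ means almost
surely. An extended rv takes values in $[-\infty,\infty]$, and
$\infty-a=\infty$. Intervals are subsets of $\R$ and may be empty; for example,
$(u,v]=\{x\in\R: u<x\le v\}$.

\section{Preliminaries}
\label{sec2}

Let $T(x_1,x_2,\ldots)=(x_2,x_3,\ldots)$ be the shift on $\R^\N$. The
\emph{invariant sigma-field} $\Inv=\Inv^{\X}$ consists of the events $A$ for
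which there is a Borel set $B\subseteq\R^\N$ with $A=\{T^i\X\in B\}$ for all
$i\ge0$. Replacing $B$ by $\limsup_i T^{-i}B$, we may take $T^{-1}B=B$. Thus
\begin{equation}
\label{inv}
\Inv=\big\{\{\X\in B\}:\ B \text{ Borel},\ T^{-1}B=B\big\}.
\end{equation}

\begin{df}
\label{endpoint}
The conditional right endpoint $\gamma=\gamma_1(X_1|\Inv)$ is an
$\Inv$-measurable extended rv such that
\begin{description}
\item[(i)] $X_1\le\gamma$ a.s.;
\item[(ii)] $\gamma\le Q$ a.s.\ for every $\Inv$-measurable extended rv $Q$
with $X_1\le Q$ a.s.
\end{description}
\end{df}

This is the definition of Buraczy\'nska and Dembi\'nska (2018), since
$\Prob(X_1\le Q|\Inv)=1$ a.s.\ means the same as $X_1\le Q$ a.s. The notion is
also known as the conditional essential supremum (Barron et al.\ 2003). By~(i)
we may take $\gamma>-\infty$ everywhere.\footnote{The statement of the theorem
presupposes that $\gamma$ exists. For completeness, let $\gamma$ be the infimum
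of the rationals $q$ with $\Prob(X_1>q|\Inv)=0$. Each event
$\{X_1>q,\ \Prob(X_1>q|\Inv)=0\}$ is null, which gives~(i). For $Q$ as in~(ii),
$\Prob(X_1>q|\Inv)=0$ a.s.\ on $\{Q<q\}$, which gives $\gamma\le Q$ a.s.}

Apart from elementary measure theory, we use only Birkhoff's ergodic theorem
(Kallenberg 2002, Theorem~10.6): \emph{if $\X$ is strictly stationary, $\Inv$
is given by \eqref{inv} and $f:\R^\N\to[0,1]$ is Borel, then}
\begin{equation}
\label{birkhoff}
\frac1n\sum_{i=1}^n f(T^{i-1}\X)\longrightarrow \E\big(f(\X)\,|\,\Inv\big)
\quad\text{a.s.}
\end{equation}

For a random interval $J$ put
\[
\nu_n(J)=\frac1n\sum_{i=1}^n I(X_i\in J),\qquad \nu(J)=\Prob(X_1\in J\,|\,\Inv).
\]
We omit double brackets and write, for instance, $\nu(u,v]$.

\begin{lem}
\label{freq}
Let $J$ be an open, closed or half-open interval whose endpoints are
$\Inv$-measurable extended rv's. Then $\Prob(X_i\in J)$ does not depend on $i$,
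and $\nu_n(J)\to\nu(J)$ a.s.
\end{lem}

\begin{proof}
By \eqref{inv} and the Doob--Dynkin factorization, each endpoint has the form
$g(\X)$ with $g$ Borel and $g\circ T=g$. Hence $J=j(\X)$ with $j\circ T=j$. The
Borel function $f(x)=I(x_1\in j(x))$ satisfies $f(T^{i-1}\X)=I(X_i\in J)$, so
the two claims follow from stationarity and \eqref{birkhoff}.
\end{proof}

\section{Samples of deterministic size}
\label{sec3}

We begin with Theorem~3.3 of Dembi\'nska and Buraczy\'nska (2019). Throughout
this section $\xi_n=X_{k_n:n}$, so that $K(k_n,n,a)/n=\nu_n(\xi_n-a,\xi_n)$.

\begin{tw}
\label{main}
Let $\X$ be strictly stationary, let $(k_n)$ satisfy \eqref{warK}, and suppose
that
\begin{equation}
\label{ass}
\Prob(X_1=\gamma)=0\quad\text{and}\quad \Prob(X_1=\gamma-a)=0 .
\end{equation}
Then
\begin{equation}
\label{claim}
K(k_n,n,a)/n\longrightarrow \Prob(X_1>\gamma-a\,|\,\Inv)\quad\text{a.s.}
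\end{equation}
\end{tw}

\begin{proof}
For $m\in\N$ let $c_m=\min(\gamma,m)-1/m$. These rv's are finite and
$\Inv$-measurable, $c_m<\gamma$, and $c_m\uparrow\gamma$.

Fix $m$. On the event $A=\{\nu(c_m,\infty)=0\}\in\Inv$ we have $X_1\le c_m$
a.s., because $\Prob(A\cap\{X_1>c_m\})=\E\big(I(A)\,\nu(c_m,\infty)\big)=0$.
So lowering $\gamma$ to $c_m$ on $A$ leaves an $\Inv$-measurable a.s.\ upper
bound for $X_1$, and the minimality of $\gamma$ forces $\Prob(A)=0$.

By Lemma~\ref{freq}, the proportion of claims above $c_m$ therefore has an
a.s.\ positive limit, whereas $(n-k_n)/n\to0$. Eventually more than $n-k_n$
claims exceed $c_m$, that is, $\xi_n>c_m$. The same lemma gives
$\Prob(X_i>\gamma)=\Prob(X_1>\gamma)=0$ for all $i$, so $\xi_n\le\gamma$.
Thus, a.s.\ for all large $n$,
\begin{equation}
\label{incl}
(\gamma-a,\,c_m]\ \subseteq\ (\xi_n-a,\,\xi_n)\ \subseteq\ (c_m-a,\,\gamma).
\end{equation}

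Apply $\nu_n$ to \eqref{incl} and let $n\to\infty$, using Lemma~\ref{freq} for
the two outer intervals. Then let $m\to\infty$. The left interval increases to
$(\gamma-a,\gamma)$ and the right one decreases to $[\gamma-a,\gamma)$, both
limits being empty where $\gamma=\infty$. Monotone convergence for conditional
probabilities gives
\begin{equation}
\label{bounds}
\nu(\gamma-a,\gamma)\le\liminf_{n\to\infty}\frac{K(k_n,n,a)}{n}
\le\limsup_{n\to\infty}\frac{K(k_n,n,a)}{n}\le\nu[\gamma-a,\gamma)
\quad\text{a.s.}
\end{equation}
Under \eqref{ass} we have $X_1<\gamma$ and $X_1\ne\gamma-a$ a.s., so both
bounds equal $\Prob(X_1>\gamma-a|\Inv)$.
\end{proof}

Assumption \eqref{ass} entered only in the last sentence. Without it, the
proportion still converges to one of the two bounds in \eqref{bounds}. Which
one depends on whether the claims attain $\gamma$.

\begin{tw}
\label{general}
Let $\X$ be strictly stationary, let $(k_n)$ satisfy \eqref{warK}, and put
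$p=\Prob(X_1=\gamma|\Inv)$. Then $K(k_n,n,a)/n\to W$ a.s., where
\begin{equation}
\label{W}
W=\begin{cases}
\Prob(\gamma-a<X_1<\gamma\,|\,\Inv) & \text{on } \{p>0\},\\
\Prob(\gamma-a\le X_1<\gamma\,|\,\Inv) & \text{on } \{p=0\}.
\end{cases}
\end{equation}
\end{tw}

\begin{proof}
Almost surely on $\{p>0\}$, the proportion of claims equal to $\gamma$ has a
positive limit, by Lemma~\ref{freq}. Hence $\xi_n=\gamma$ for large $n$, and
then $K(k_n,n,a)/n=\nu_n(\gamma-a,\gamma)\to\nu(\gamma-a,\gamma)$.

Next let $u=\gamma$ on $\{p=0\}$ and $u=\infty$ elsewhere. By
Lemma~\ref{freq}, for every $i$,
\[
\Prob(X_i\ge u)=\Prob(X_1\ge u)=\E\big(p\,I(p=0)\big)=0 .
\]
So $\xi_n<\gamma$ a.s.\ on $\{p=0\}$. On this event the left interval in
\eqref{incl} may be replaced by $[\gamma-a,c_m]$, and the lower bound in
\eqref{bounds} becomes $\nu[\gamma-a,\gamma)$, which is the upper bound.
\end{proof}

\begin{co}
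\label{sharp}
For strictly stationary $\X$ and $(k_n)$ satisfying \eqref{warK}, relation
\eqref{claim} holds if and only if \eqref{ass} holds.
\end{co}

\begin{proof}
By \eqref{W}, the difference $W-\Prob(X_1>\gamma-a|\Inv)$ equals $-p$ on
$\{p>0\}$ and $\Prob(X_1=\gamma-a|\Inv)$ on $\{p=0\}$. It vanishes a.s.\ exactly
when both of these conditional probabilities do.
\end{proof}

\begin{rem}
Lemma~\ref{freq} was applied to countably many intervals, none of which
involves $(k_n)$. One null set therefore serves all sequences satisfying
\eqref{warK}, and Theorems~\ref{main} and~\ref{general} remain true for random
ranks $k_n$ that satisfy \eqref{warK} a.s.
\end{rem}

\section{Samples of random size}
\label{sec4}

Let the non-negative integer-valued rv $N(t)$ be the number of claims reported
by time $t$; it may depend on $\X$. Put
$\mathcal K_t=K(k_{N(t)},N(t),a)$, and read both $\mathcal K_t$ and
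$\mathcal K_t/N(t)$ as $0$ when $N(t)=0$. The usual random-index argument
(Embrechts et al.\ 1997, Lemma~2.5.3) gives Theorems~4.1 and~4.2(i) of
Dembi\'nska and Buraczy\'nska (2019), now without assumption \eqref{ass}.

\begin{tw}
\label{random}
Let $\X$ be strictly stationary, let $(k_n)$ satisfy \eqref{warK}, and let $W$
be given by \eqref{W}. The following statements hold as $t\to\infty$, with the
convergence of rv's understood either a.s.\ throughout or in probability
throughout.
\begin{description}
\item[(i)] If $N(t)\to\infty$, then $\mathcal K_t/N(t)\to W$.
\item[(ii)] If $N(t)/b(t)\to Z$, where $b(t)\to\infty$ is a positive
deterministic function and $0<Z<\infty$ a.s., then $\mathcal K_t/b(t)\to ZW$.
\end{description}
\end{tw}

\begin{proof}
The a.s.\ version of (i) is immediate from Theorem~\ref{general}. For the other
version, bound $\Prob(|\mathcal K_t/N(t)-W|>\varepsilon)$ by
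\[
\Prob(N(t)<n)+\Prob\Big(\sup_{j\ge n}|K(k_j,j,a)/j-W|>\varepsilon\Big),
\]
and let first $t\to\infty$ and then $n\to\infty$. The assumptions of (ii) imply
$N(t)\to\infty$ in the same mode, so (ii) follows on multiplying the conclusion
of (i) by $N(t)/b(t)$.
\end{proof}

\section{Examples}
\label{sec5}

\subsection{Atoms at the boundary}

For independent and identically distributed claims, $\Inv$ is trivial and
$\gamma$ is the ordinary right endpoint of the support. Take $a=1$ and
$\Prob(X_1=1)=1/2$. If the remaining mass sits at the point $2$, then
$\gamma=2$, $p=1/2$ and $W=0$. If it is spread uniformly over $(1,2)$, then
$\gamma=2$, $p=0$ and $W=1$. The right-hand side of \eqref{claim} is $1/2$ in
both cases. Thus both lines of \eqref{W} are needed.

\subsection{Stationary zero-one sequences}

This example shows why some form of the ergodic theorem has to appear in the
proof. Let $(\eta_i)$ be any strictly stationary sequence of zeros and ones.
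Let $(U_i)$ be independent rv's, uniform on $(0,1)$ and independent of
$(\eta_i)$. Take $X_i=2\eta_i+U_i$, $a=1$ and $k_n=n$. Being invariant,
$\gamma$ is a function of $X_2,X_3,\ldots$, so $U_1$ is independent of
$(\eta_1,\gamma)$ and \eqref{ass} holds. As soon as one of
$\eta_1,\ldots,\eta_n$ equals $1$, we have
$K(n,n,1)=\eta_1+\dots+\eta_n-1$ a.s. Theorem~\ref{main} therefore implies that
$(\eta_1+\dots+\eta_n)/n$ converges a.s., which is the convergence assertion of
Birkhoff's theorem for indicators.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}}
\item Augustynowicz, A. (2019). Almost sure asymptotic properties of central
order statistics from stationary processes. arXiv:1907.10369.

\item Barron, E.\,N., Cardaliaguet, P. and Jensen, R. (2003). Conditional
essential suprema with applications. \emph{Appl. Math. Optim.} \textbf{48},
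229--253.

\item Buraczy\'nska, A. and Dembi\'nska, A. (2018). A strong ergodic theorem
for extreme and intermediate order statistics. \emph{J. Math. Anal. Appl.}
\textbf{460}, 382--399. Theorem numbers refer to arXiv:1704.08391.

\item Dembi\'nska, A. (2012). Limit theorems for proportions of observations
falling into random regions determined by order statistics. \emph{Aust. N. Z.
J. Stat.} \textbf{54}, 199--210.

\item Dembi\'nska, A. (2017). An ergodic theorem for proportions of
observations that fall into random sets determined by sample quantiles.
\emph{Metrika} \textbf{80}, 319--332.

\item Dembi\'nska, A. and Buraczy\'nska, A. (2019). The long-term behavior of
number of near-maximum insurance claims. arXiv:1904.03169.

\item Embrechts, P., Kl\"uppelberg, C. and Mikosch, T. (1997). \emph{Modelling
Extremal Events for Insurance and Finance}. Springer, Berlin.

\item Hashorva, E. (2003). On the number of near-maximum insurance claim under
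dependence. \emph{Insurance Math. Econom.} \textbf{32}, 37--49.

\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed.
Springer, New York.

\item Li, Y. and Pakes, A.\,G. (2001). On the number of near-maximum insurance
claims. \emph{Insurance Math. Econom.} \textbf{28}, 309--323.

\item Pakes, A.\,G. and Steutel, F.\,W. (1997). On the number of records near
the maximum. \emph{Austral. J. Statist.} \textbf{39}, 179--192.

\item Tucker, H.\,G. (1959). A generalization of the Glivenko--Cantelli
theorem. \emph{Ann. Math. Statist.} \textbf{30}, 828--830.
\end{list}

\end{document}
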